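Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# False certainty in on-line quantization filters

We study the on-line quantization filter when the posterior has several modes that no measurement can tell apart. The modes are disjoint similar copies of a compact convex set in $\mathbb R^d$ and carry the same smooth, uniformly mixing dynamics. Prediction is exact, and the $N$ quantization cells do not straddle modes. We show that on the time scale $N^{4/d}$ the computed mode probabilities follow an explicit diffusion. Two consequences hold under a nondegeneracy condition, which we verify for a class of truncated Gaussian models. If the state cannot change mode, and one mode alone maximizes prior probability times squared diameter, the filter becomes certain of that mode, however improbable it is. If the state switches rarely between two congruent modes, there is an asymptotically sharp grid size above which the long-run probabilities are correct.

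## 1. Introduction

One reason for using a grid or particle filter is its ability to carry several hypotheses at once. Consider a state space model such as

$$X_k=F(X_{k-1})+W_k,\qquad Y_k=G(X_k)+V_k, \tag{1}$$

with $X_k\in\mathbb R^d$. When $G$ is not injective, the conditional probability density function (pdf) of $X_k$ given $\mathcal Y_k=\{Y_1,\dots,Y_k\}$ may have several modes. If the data cannot decide between them, a numerical filter should not decide either.

Feuer and Goodwin [1] proposed to replace this pdf, after each measurement, by its optimal $N$-point quantization. The grid then follows the data, unlike the off-line grids of Pagès and Pham [2]. The example in [1] uses the sensor $Y_k=|X_k|+V_k$, which is blind to the sign of the state. This suggests the question studied here. *For how long does on-line quantization preserve an ambiguity that the data cannot resolve, and what happens afterwards?*

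For particle filters the corresponding phenomenon is well known. King and Forsyth [3] observed that resampling eliminates modes in a time of order $N$. Under strong mixing conditions, Koskela et al. [4] proved that the particle genealogy converges on that scale to Kingman's coalescent. A quantization filter does not resample, and quantizing separated modes leaves their masses unchanged. One might therefore expect it to be immune.

The error analyses of quantization schemes known to us do not settle the matter. Those in [1, 2, 5] give upper bounds over a finite horizon. The second-order bound of Pagès and Sagna [6], for recursive quantization without observations, adds one term of order $N^{-2/d}$ per step. Time-uniform perturbation bounds, such as those in [7], require a mixing property that degenerates when transitions between modes are rare.

We show that on-line quantization does lose modes. An optimal quantizer gives more points to a heavier mode. That mode then predicts the measurements slightly better, and Bayes' rule makes it heavier still.

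We analyse this feedback for a state confined to separated compact convex wells, which are similar copies of one another. The transition pdf within a well is smooth and positive. We take the prediction step to be exact and keep each cell within one well. As $N\to\infty$ we obtain the following results.

* On the time scale $N^{4/d}$, and with switching probability $O(N^{-4/d})$, the computed well probabilities obey an explicit stochastic differential equation (Theorem 3.7). The dynamics within a well and the sensor enter through a single constant $\kappa$.
* Suppose that $\kappa>0$ and there is no switching. If one well alone maximizes (prior probability)$\times$(diameter)$^2$, the limiting process gives it probability one after an almost surely finite time (Theorem 3.8). The exact probabilities never move.
* Suppose that $\kappa>0$, there are two congruent wells, and the well is redrawn with small probability $\varepsilon$ at each step. Then there is a critical grid size $(\lambda_c/\varepsilon)^{d/4}$, with $\lambda_c$ explicit. Above it the filter forgets an initial imbalance, as the exact filter does. Below it any fixed nonzero imbalance leads to a lasting error of order one (Theorem 3.9).

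Proposition 3.5 gives a class of models with $\kappa>0$.

## 2. Quantization in multimodal filtering

### 2.1. *The model*

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. For $i=1,\dots,M$ let $T_iu=c_i+a_iO_iu$, where $a_i>0$ and $O_i$ is orthogonal. The *wells* $K_i=T_iK$ are assumed pairwise disjoint, and $E$ denotes their union. The state and the measurements are

$$X_k=T_{\theta_k}U_k,\qquad Y_k=G(U_k)+V_k. \tag{2}$$

The sequences $U$, $\theta$ and $V$ are independent of one another. The first is a stationary Markov chain on $K$, with transition pdf $p(u,u')$ and invariant pdf $\pi_0$. The second is a Markov chain on $\{1,\dots,M\}$, with initial law $w_0$ and transition matrix

$$A=(1-\varepsilon)I+\frac{\varepsilon}{M}\mathbf 1\mathbf 1^T,\qquad 0\le\varepsilon\le1 .$$

The $V_k$ are i.i.d. with a nondegenerate Gaussian pdf $p_v$. Since $X_k$ determines $U_k$, the measurement equation has the form in (1).

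The measurements carry no information about $\theta$. Let $\pi_k$ be the pdf of $U_k$ given $\mathcal Y_k$, and write $T_i\mu$ for the image of a measure $\mu$. The exact posterior of $X_k$ is

$$\sum_{i=1}^M (A^kw_0)_i\;T_i\pi_k . \tag{3}$$

We identify measures with their densities and write $\mu f=\int f\,d\mu$. Put $Pf(u)=\int_K p(u,u')f(u')\,du'$ and

$$g_k=p_v(Y_k-G(\cdot)),\qquad q_k=\pi_{k-1}Pg_k,\qquad L_kf=\frac{P(g_kf)}{q_k}. \tag{4}$$

Then $\pi_k=\pi_{k-1}L_k$. As a function of $Y_k$, the number $q_k$ is the conditional pdf of $Y_k$ given $\mathcal Y_{k-1}$.

### 2.2. *On-line quantization*

Let $\nu$ be a pdf on $E$ and let $N\ge M$. Partition $E$ into at most $N$ Borel cells, each contained in a well. Let $\hat x$ be the $\nu$-centroid of the cell containing $x$; for a null cell, take any point of its well. Write $\hat\nu$ for the image of $\nu$ under $x\mapsto\hat x$.

Fix a sequence $\eta_N\to0$. We call the quantizer *admissible* if its distortion $\int|x-\hat x|^2\nu(x)\,dx$ is within $\eta_NN^{-2/d}$ of the infimum over all such partitions.

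The filter starts from the prior. At each time it applies an admissible quantizer to its current posterior, propagates the result, and uses Bayes' rule. The quantizer may be chosen in any way that is measurable in the data received so far.

Write the posterior at time $k$ as $\sum_iT_i\nu_{k,i}$ and its quantization as $\sum_iT_i\hat\nu_{k,i}$. We regard $\nu_k$ and $\hat\nu_k$ as column vectors of measures on $K$. The recursion is then

$$\nu_0=w_0\pi_0,\qquad \nu_k=\frac{A\hat\nu_{k-1}L_k}{\sum_i\hat\nu_{k-1,i}L_k1}. \tag{5}$$

Our object is the vector of computed well probabilities,

$$w_k=\nu_k1=\hat\nu_k1 .$$

**Remark 1:** This is the scheme of [1] with two conventions. The process noise is not quantized, so that the on-line step is the only source of error. Also, cells do not straddle wells, so that grid points stay in the state space and no well is ever deleted. Section 3.4 shows that the second convention is inactive until some weight has become small.

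## 3. Error analysis

The following assumption is in force throughout.

**Assumption 1:** The function $G$ is continuous. The pdf $p$ is positive on $K\times K$ and is the restriction of a $C^3$ function.

Choose $0<p_-<p_+$ with $p_-\le p\le p_+$, and set

$$\rho=1-\frac{p_-}{p_+},\qquad \delta=N^{-2/d},\qquad \alpha=\frac d{d+2},\qquad \beta=1-\alpha=\frac{2\alpha}d .$$

Constants $C$ do not depend on $N$, $\varepsilon$, time or the data. Vectors indexed by the wells carry the $\ell^1$ norm.

### 3.1. *One quantization step*

Comparison with a cubic mesh shows that an admissible quantizer has distortion at most $C\delta$. The centroid property cancels the linear term in Taylor's formula, so

$$|\nu f-\hat\nu f|\le C\delta\|f\|_{C^2}. \tag{6}$$

We need the leading term of this error. We first quote Zador's theorem [8, Theorem 6.2].

**Lemma 3.1:** *There is $Q_d\in(0,\infty)$ such that every compactly supported pdf $\nu$ satisfies*

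$$\lim_{N\to\infty}N^{2/d}\min_{|\Gamma|\le N}\int \operatorname{dist}(x,\Gamma)^2\nu(x)\,dx=Q_d\Big(\int\nu^\alpha\Big)^{1/\alpha}.$$

For a pdf $\nu$ on $E$ or on $K$, define

$$\Lambda_\nu f=\frac{Q_d}{2d}\Big(\int\nu^\alpha\Big)^{2/d}\int\nu^\alpha\,\Delta f . \tag{7}$$

Hölder's inequality gives $|\Lambda_\nu f|\le C\|f\|_{C^2}$.

Expansions like the next one appear in [9] for scalar and product quantizers. Our proof uses a form of Zador's theorem with a varying metric (compare [10]). It combines this with the linear deformation idea by which Zamir and Feder [11] showed that optimal lattice quantizers have isotropic error.

**Lemma 3.2:** *Let $\mu_N\to\mu$ uniformly, all being continuous pdfs on $E$, and let $\hat\mu_N$ be an admissible quantization of $\mu_N$. If $f_N\to f$ in $C^2(E)$, then*

$$\delta^{-1}(\mu_Nf_N-\hat\mu_Nf_N)\to\Lambda_\mu f .$$

*The same holds along subsequences of $N$.*

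**Proof:** By (6) we may take $f_N=f$.

*Upper bound.* Fix $t\in(0,1)$. Combine an optimal grid of size $\lfloor(1-t)N\rfloor$ for $\mu$ with a $C(tN)^{-1/d}$-net of $E$ of size at most $tN$. For large $N$, no Voronoi cell meets two wells. The distortion under $\mu_N$ exceeds that under $\mu$ by at most $C(tN)^{-2/d}\|\mu_N-\mu\|_{L^1}$, and passing to centroids can only lower it. We apply Lemma 3.1 and let $t\to0$. For the given admissible quantizers this yields

$$\limsup_N\delta^{-1}\int|x-\hat x|^2\mu_N\le Q_d\Big(\int\mu^\alpha\Big)^{1/\alpha}. \tag{8}$$

*Lower bound.* Let $H$ be a continuous field of positive definite matrices on $E$. We claim that any Borel maps $x\mapsto\hat x$ with at most $N+O(1)$ values satisfy

$$\liminf_N\delta^{-1}\int(x-\hat x)^TH(x)(x-\hat x)\,\mu_N\ge Q_d\Big(\int\mu^\alpha(\det H)^{\alpha/d}\Big)^{1/\alpha}. \tag{9}$$

Take finitely many disjoint closed cubes $I_l\subset E$, and constant positive definite matrices $H_l$ such that $\mu_NH\ge H_l$ on $I_l$ for large $N$. Choose $r>0$ so that the $r$-neighbourhoods of the cubes are disjoint. Add a fixed, sufficiently fine finite set to the grid. Then, for each $x\in I_l$, a grid point nearest to $x$ in the norm of $H_l$ lies within $r$ of $I_l$.

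Let $N_l$ be the number of grid points in that neighbourhood, increased by $\lceil\sqrt N\rceil$. Thus $N_l\to\infty$ and $\sum_l N_l\le(1+o(1))N$. Apply Lemma 3.1 to the uniform law on $H_l^{1/2}I_l$. It shows that $I_l$ contributes to the integral in (9) at least

$$(1-o(1))\,Q_d\,z_lN_l^{-2/d},\qquad z_l=(\det H_l)^{1/d}|I_l|^{1/\alpha}.$$

By Hölder's inequality,

$$\sum_l z_lN_l^{-2/d}\ge\Big(\sum_l z_l^\alpha\Big)^{1/\alpha}\Big(\sum_l N_l\Big)^{-2/d}.$$

The lower Riemann sums $\sum_l z_l^\alpha$ can be made arbitrarily close to the integral on the right of (9). This proves the claim.

*Isotropy.* Take $H=I+tH'$ in (9), where $H'$ is continuous and symmetric and $|t|$ is small, and subtract (8). Divide by $t$ and let $t\to0$ from each side. The two resulting inequalities give

$$\delta^{-1}\int(x-\hat x)^TH'(x)(x-\hat x)\,\mu_N\to\frac{Q_d}d\Big(\int\mu^\alpha\Big)^{2/d}\int\mu^\alpha\operatorname{tr}H' . \tag{10}$$

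*Remainder.* Fix $r>0$, and reassign every $x$ with $|x-\hat x|>r$ to a nearest point of a fixed $r/2$-net of $E$. This removes at least three quarters of the distortion due to these points, at the cost of $O(1)$ extra values. By (8), and (9) with $H=I$, that distortion is therefore $o(\delta)$.

Since $\nabla^2f$ is uniformly continuous and $r$ is arbitrary, Taylor's formula and the centroid property give

$$\mu_Nf-\hat\mu_Nf=\tfrac12\int(x-\hat x)^T\nabla^2f(x)(x-\hat x)\,\mu_N+o(\delta).$$

The lemma now follows from (10). $\square$

### 3.2. *Propagation of the errors*

Put $J_kf=L_k(f-\pi_kf)$. Let $L_{j,k}=L_{j+1}\cdots L_k$ and $J_{j,k}=J_{j+1}\cdots J_k$, with empty products equal to the identity. Since $\pi_{k-1}J_k=0$, we have

$$J_{j,k}f=L_{j,k}(f-\pi_kf),\qquad j<k.$$

The next lemma is the standard forgetting argument for filters (see [7, 12]), supplemented by bounds on derivatives.

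**Lemma 3.3:** *For $j<k$ we have $L_{j,k}1\ge p_-/p_+$, $\|L_{j,k}1\|_{C^3}\le C$, and*

$$\operatorname{osc}\frac{L_{j,k}f}{L_{j,k}1}\le\rho^{k-j}\operatorname{osc}f,\qquad \|J_{j,k}f\|_{C^3}\le C\rho^{k-j}\|f\|_\infty . \tag{11}$$

**Proof:** The ratio of any two values of $L_{j,k}1$ is at most $p_+/p_-$, and $\pi_jL_{j,k}1=1$. Hence $p_-/p_+\le L_{j,k}1\le p_+/p_-$. The derivatives of $p$ up to order three are bounded by $Cp$. It follows that $\|L_lf\|_{C^3}\le C\|f\|_\infty$ for every $l$, which gives the $C^3$ bound on $L_{j,k}1$.

The map $f\mapsto L_{j,k}f/L_{j,k}1$ is the product of the Markov kernels

$$f\mapsto \frac{L_l(f\,L_{l,k}1)}{L_{l-1,k}1},\qquad l=j+1,\dots,k.$$

The $l$th kernel dominates $p_-/p_+$ times the pdf proportional to $g_lL_{l,k}1$. It therefore contracts oscillations by the factor $\rho$.

Finally, $\pi_kf$ is an average of $L_{j,k}f/L_{j,k}1$. Thus $\|L_{j,k}(f-\pi_kf)\|_\infty\le C\rho^{k-j}\|f\|_\infty$ for $j\le k$. Use this with $j+1$ in place of $j$, and apply $L_{j+1}$. $\square$

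For $j<k$ define

$$h_{j,k}=L_{j,k}1-L_{j,k-1}1=J_{j,k-1}(L_k1-1),\qquad \xi_k=\sum_{j=0}^{k-1}\Lambda_{\pi_j}h_{j,k}. \tag{12}$$

By Lemma 3.3, $\|h_{j,k}\|_{C^3}\le C\rho^{k-j}$ and $|\xi_k|\le C$. The variable $\xi_k$ measures the effect of all past quantizations on the predicted likelihood of $Y_k$. It is defined by the exact filter for $U$ alone.

**Lemma 3.4:** *The limit $\kappa^2=\lim_k\mathbb E\xi_k^2$ exists, and*

$$\lim_{l\to\infty}\ \sup_{k\ge0}\ \mathbb E\Big|\frac1l\sum_{j=k+1}^{k+l}\xi_j^2-\kappa^2\Big|=0 .$$

**Proof:** Extend $(U_k,V_k)$ to a stationary sequence indexed by $\mathbb Z$. It is ergodic because $p\ge p_-$.

Start the exact filter from $\pi_0$ at time $-n$, and let $n\to\infty$. By (11), its value at time $j$ converges in $L^1$ to a pdf $\pi_j^*$, and $\|\pi^*_j-\pi_j\|_{L^1}\le2\rho^j$ for $j\ge0$. The $\pi_j^*$ satisfy the filter recursion. We mark quantities built from them with a star. The sequence

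$$\xi_k^*=\sum_{-\infty<j<k}\Lambda_{\pi_j^*}h^*_{j,k}$$

is bounded, stationary and ergodic.

We have $L^*_{j,k}1=L_{j,k}1/\pi_j^*(L_{j,k}1)$, and

$$\int|\pi_j^\alpha-(\pi_j^*)^\alpha|\le C\|\pi_j-\pi_j^*\|_{L^1}^\alpha .$$

Hence, for $j\ge0$, the $j$th terms of $\xi_k$ and $\xi^*_k$ differ by at most $C\min(\rho^{\alpha j},\rho^{k-j})$. The terms with $j<0$ contribute at most $C\rho^k$. So $\xi_k-\xi_k^*\to0$ uniformly in the data, and the ergodic theorem gives the result with $\kappa^2=\mathbb E(\xi_0^*)^2$. $\square$

We take $\kappa\ge0$. It can vanish, for instance when the $U_k$ are independent. It is positive for linear Gaussian transitions conditioned to stay in $K$, under the following conditions.

**Proposition 3.5:** *Suppose that $G$ is injective on $K$. Suppose also that $p(u,\cdot)$ is the law $\mathcal N(Fu+f_0,\Sigma)$ conditioned on $K$, where $F$ is an invertible matrix and $\Sigma>0$. Then $\kappa>0$.*

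**Proof:** The series $\Psi_k=\sum_{j\le k}\Lambda_{\pi_j^*}J^*_{j,k}$ defines a bounded functional on $C^2(K)$. It vanishes on constants and depends only on the measurements up to time $k$. Put $t_k(u')=\Psi_k\,p(\cdot,u')$, a continuous function. Then

$$\Psi_{k+1}=\Lambda_{\pi^*_{k+1}}+\Psi_kJ^*_{k+1},\qquad \xi^*_{k+1}=\frac1{q^*_{k+1}}\int_K t_k(u')\,p_v(Y_{k+1}-G(u'))\,du' .$$

Suppose that $\kappa=0$. Given the past, $Y_{k+1}$ has a positive pdf. Hence, almost surely, the last integral vanishes for almost every value of $Y_{k+1}$. Taking Fourier transforms shows that the image of $t_k(u')\,du'$ under $G$ is zero. Since $G$ is injective, $t_k=0$ almost surely, for every $k$.

The range of $J^*_{k+1}$ lies in that of $P$, so $t_k=0$ implies $\Psi_{k+1}=\Lambda_{\pi^*_{k+1}}$. With $\omega=(\pi^*_{k+1})^\alpha$, the identity $t_{k+1}=0$ now reads

$$\int_K\omega(u)\,\Delta_up(u,u')\,du=0,\qquad u'\in K .$$

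We can write $p(u,u')=\varphi_1(u)\varphi_2(u')\exp(u^TF^T\Sigma^{-1}u')$, with $\varphi_1,\varphi_2$ smooth and positive on $\mathbb R^d$. The entire function

$$z\mapsto\int_K\omega(u)\,\Delta_u\big(\varphi_1(u)e^{u^Tz}\big)\,du$$

therefore vanishes on an open subset of $\mathbb R^d$, and hence identically. Its derivatives at zero give $\int\omega\,\Delta(\varphi_1f)=0$ for every polynomial $f$. Approximating $|u|^2/\varphi_1$ by polynomials in $C^2(K)$ gives $2d\int\omega=0$, a contradiction. $\square$

We now turn to the weights. On the probability simplex define the continuous functions

$$\sigma_i(w)=a_i^{-2\beta}w_i^\alpha\Big(\sum_j(a_j^2w_j)^\alpha\Big)^{2/d},\qquad s(w)=\sum_i\sigma_i(w),\qquad v(w)=s(w)w-\sigma(w). \tag{13}$$

For $w_i>0$ we have $\sigma_i=w_in_i^{-2/d}$, where $n_i=(a_i^2w_i)^\alpha/\sum_j(a_j^2w_j)^\alpha$ is the asymptotically optimal share of the grid for well $i$.

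**Lemma 3.6:** *For all large $N$, and all $\varepsilon$ and $k\ge1$,*

$$w_k=\frac{Aw_{k-1}+m_k}{1+\bar m_k},\qquad \bar m_k=\sum_im_{k,i}, \tag{14}$$

*where $|m_k|\le C\delta$ and $\mathbb E\{m_k\mid\mathcal Y_{k-1}\}=0$. Moreover, pointwise on $K$,*

$$|\nu_k-w_k\pi_k|\le C\delta\,\pi_k . \tag{15}$$

*If $\varepsilon\to0$ as $N\to\infty$, then*

$$\sup_{k\ge1}\mathbb E\big|\delta^{-1}m_k+\xi_k\,\sigma(w_{k-1})\big|\to0 . \tag{16}$$

**Proof:** Let $e_k=\hat\nu_k-\nu_k$ and $r_k=\hat\nu_k-w_k\pi_k$. All their components have total mass zero. Put $m_k=Ar_{k-1}L_k1$. Then (5) becomes

$$\nu_k=\frac{Aw_{k-1}\pi_k+Ar_{k-1}L_k}{1+\bar m_k}, \tag{17}$$

which gives (14). Integrating $m_k=Ar_{k-1}Pg_k/q_k$ against the conditional pdf of $Y_k$ gives $Ar_{k-1}1=0$.

Equations (14) and (17) imply $r_k=e_k+Ar_{k-1}J_k/(1+\bar m_k)$, with $r_0=e_0$. Setting $b_{j,k}=\prod_{l=j+1}^k(1+\bar m_l)^{-1}$, we obtain

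$$r_k=\sum_{j=0}^kb_{j,k}A^{k-j}e_jJ_{j,k},\qquad m_k=\sum_{j=0}^{k-1}b_{j,k-1}A^{k-j}e_jh_{j,k}. \tag{18}$$

Suppose that $|m_l|\le1-\sqrt\rho$ for all $l<k$. Then $b_{j,k-1}\le\rho^{-(k-j)/2}$. By (6), the $j$th term of $m_k$ is at most $C\delta\rho^{(k-j)/2}$. So $|m_k|\le C\delta\le1-\sqrt\rho$ once $N$ exceeds a bound independent of $k$. By induction, these estimates hold for all $k$.

The first sum in (18) now gives $|r_kf|\le C\delta\|f\|_{C^2}$. The density of $r_{k-1}L_k$ with respect to $\pi_k$ is

$$\frac{r_{k-1}\,p(\cdot,u')}{\pi_{k-1}\,p(\cdot,u')}=O(\delta).$$

Together with (14) and (17), this proves (15).

For (16), the geometric bounds allow us to treat each fixed lag $k-j$ separately. For such a lag we have $b_{j,k-1}\to1$, $A^{k-j}\to I$ and $w_{k-1}-w_j\to0$, uniformly in $j$ and the data. It remains to show that the bounded quantity

$$\delta^{-1}e_jh_{j,k}+\sigma(w_j)\Lambda_{\pi_j}h_{j,k} \tag{19}$$

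tends to zero in probability, uniformly in $j$. The $Y_j$ are identically distributed. It is therefore enough to prove uniform convergence on $\{|Y_j|\le y\}$ for each $y<\infty$, with no restriction when $j=0$.

On this event the pdfs $\pi_j\propto g_j\cdot(\pi_{j-1}P)$ lie in a fixed compact subset of $C(K)$, by the Arzelà–Ascoli theorem. Likewise, the $h_{j,k}$ lie in a fixed compact subset of $C^2(K)$. Suppose that uniform convergence fails. We can then choose $N\to\infty$, times and data along which (19) stays away from zero, while $w_j\to w$, $\pi_j\to\pi$ and $h_{j,k}\to h$.

By (15), the pdfs being quantized converge uniformly to $\mu=\sum_iw_iT_i\pi$. A change of variables gives

$$\int_{K_i}\mu^\alpha=(a_i^2w_i)^\alpha\int_K\pi^\alpha .$$

Let $f=h\circ T_i^{-1}$ on $K_i$ and $f=0$ on the other wells. On $K_i$ we have $\Delta f=a_i^{-2}(\Delta h)\circ T_i^{-1}$, and so $\Lambda_\mu f=\sigma_i(w)\Lambda_\pi h$. Lemma 3.2 shows that each component of (19) tends to zero, a contradiction. $\square$

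By (3) and (15), the $L^1$ distance between the computed and exact posteriors is $|w_k-A^kw_0|+O(\delta)$ at all times. The weights thus account for the whole non-vanishing part of the error.

### 3.3. *The evolution of the weights*

We can now state the main results.

**Theorem 3.7:** *Let Assumption 1 hold and let $\varepsilon N^{4/d}\to\lambda\in[0,\infty)$. For any integers $k_N\ge0$, the processes $\tau\mapsto w_{k_N+\lfloor\tau N^{4/d}\rfloor}$ are tight in the Skorokhod space. Every limit point is a continuous weak solution, with values in the simplex, of*

$$dw=\lambda\Big(\frac{\mathbf 1}M-w\Big)d\tau+\kappa\,v(w)\big(\kappa\,s(w)\,d\tau+dB\big), \tag{20}$$

*where $B$ is a scalar Brownian motion.*

**Proof:** The vectors $D_k=m_k-\bar m_kw_{k-1}$ are martingale differences bounded by $C\delta$. Since $\varepsilon=O(\delta^2)$, equation (14) gives

$$w_k-w_{k-1}=D_k-\bar m_kD_k+\varepsilon\Big(\frac{\mathbf 1}M-w_{k-1}\Big)+O(\delta^3). \tag{21}$$

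By Burkholder's inequality, $\mathbb E|w_{k+l}-w_k|^4=O\big((l\delta^2)^2+(l\delta^2)^4\big)$, uniformly in $k$ and $l$. Kolmogorov's criterion makes the rescaled linear interpolations tight. They differ from the stated processes by $O(\delta)$.

By (16), uniformly in $k$ and in $L^1$,

$$\delta^{-1}D_k-\xi_kv(w_{k-1})\to0,\qquad \delta^{-1}\bar m_k+\xi_ks(w_{k-1})\to0 .$$

All these quantities are bounded. For a smooth function $\varphi$ put

$$\mathcal A_0\varphi=\lambda\Big(\frac{\mathbf 1}M-w\Big)^T\nabla\varphi,\qquad \mathcal A_1\varphi=s\,v^T\nabla\varphi+\tfrac12v^T\nabla^2\varphi\,v .$$

Taylor's formula and (21) yield

$$\varphi(w_k)-\varphi(w_{k-1})=\nabla\varphi(w_{k-1})^TD_k+\delta^2\big(\mathcal A_0\varphi+\xi_k^2\mathcal A_1\varphi\big)(w_{k-1})+o(\delta^2),$$

where the remainder is measured in $L^1$ and is uniform in $k$.

Sum this over $\lfloor\tau\delta^{-2}\rfloor$ consecutive steps, divided into blocks of a fixed length $l$. On each block $w_k$ varies by $O(l\delta)$, so $\mathcal A_1\varphi(w_k)$ varies by $o(1)$. Let $N\to\infty$ and then $l\to\infty$. Lemma 3.4 shows that replacing $\xi_k^2$ by $\kappa^2$ changes the sum by $o(1)$ in $L^1$.

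The functions $\mathcal A_0\varphi$ and $\mathcal A_1\varphi$ are continuous on the compact simplex. Hence, for every limit point,

$$\varphi(w(\tau))-\int_0^\tau(\mathcal A_0+\kappa^2\mathcal A_1)\varphi(w(t))\,dt$$

is a martingale. This is the martingale problem for (20), whose continuous solutions are weak solutions [13, Section 5.4]. $\square$

All the weights in (20) are driven by the same Brownian motion. This is why the outcome in the next theorem is not random.

**Theorem 3.8:** *Let Assumption 1 hold and let $\varepsilon=0$, so that the exact well probabilities equal $w_0$ at all times. Then $w_{\lfloor\tau N^{4/d}\rfloor}$ converges in law, as a process, to the solution of (20) with $\lambda=0$ and $w(0)=w_0$, which is unique in law.*

*Suppose in addition that $\kappa>0$ and that*

$$a_1^2w_{0,1}>a_i^2w_{0,i}\qquad\text{for all }i\ne1 .$$

*Then, almost surely, $w_1(\tau)=1$ for all sufficiently large $\tau$. In particular,*

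$$\lim_{\tau\to\infty}\lim_{N\to\infty}\mathbb E\,w_{\lfloor\tau N^{4/d}\rfloor,1}=1 .$$

**Proof:** Let $w$ solve (20). Define $S>0$ by $dS=-\kappa s(w)S\,dB$ and $S(0)=1$. Itô's product rule gives $d(Sw)=-\kappa S\sigma(w)\,dB$. Since $\sigma$ is homogeneous of degree one, the processes $Z_i=a_i^2Sw_i$ satisfy

$$dZ_i=-\kappa\,\Phi\,Z_i^\alpha\,dB,\qquad \Phi=\Big(\sum_jZ_j^\alpha\Big)^{2/d}. \tag{22}$$

The vector $Z$ is never zero, and $w$ is recovered by normalizing $(Z_i/a_i^2)_i$.

Each coordinate of a nonnegative solution of (22) is a nonnegative local martingale, so it stays at zero after reaching zero. The coefficients are locally Lipschitz on each open face of the orthant. Two solutions with the same starting point and the same $B$ therefore agree until a further coordinate vanishes. Induction on the number of positive coordinates gives pathwise uniqueness. Uniqueness in law follows from the Yamada–Watanabe theorem [13, Section 5.3], and Theorem 3.7 gives the convergence.

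Now put $R_i=Z_i^\beta$ and $\Xi=-\beta\kappa\int\Phi\,dB$. While $Z_i>0$, Itô's formula gives

$$dR_i=d\Xi-\frac{\alpha}{2\beta}\,\frac{d\langle\Xi\rangle}{R_i}. \tag{23}$$

Thus the $R_i$ are time-changed Bessel processes with a common driving noise.

Fix $i\ne1$, and let $c=R_1(0)-R_i(0)>0$. While both coordinates are positive,

$$d(R_1-R_i)=\frac{\alpha}{2\beta}\,\frac{R_1-R_i}{R_1R_i}\,d\langle\Xi\rangle .$$

Hence $R_1\ge R_i+c$ up to the time at which $R_i$ reaches zero.

On the event that $R_i$ never reaches zero, we have $\Phi\ge R_1\ge c$ for all time. Then $\langle\Xi\rangle_\infty=\infty$, and so $\liminf_{\tau\to\infty}\Xi(\tau)=-\infty$ almost surely on this event. But (23) gives $0\le R_i\le R_i(0)+\Xi$, so the event has probability zero.

Every $w_i$ with $i\ne1$ is therefore absorbed at zero in finite time. The last assertion follows by bounded convergence. $\square$

When $\varepsilon>0$, switching pulls the weights together while quantization pushes them apart. For two congruent wells put $x_k=w_{k,1}-w_{k,2}$. The corresponding exact value is $(1-\varepsilon)^kx_0$, which tends to zero. Define

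$$\lambda_c=2^{1+4/d}\,\frac{d+1}{(d+2)^2}\,\kappa^2 . \tag{24}$$

**Theorem 3.9:** *Let Assumption 1 hold, with $M=2$, $a_1=a_2$ and $\kappa>0$. Let $\varepsilon N^{4/d}\to\lambda\in(0,\infty]$.*

*(a) If $\lambda>\lambda_c$, then*

$$\lim_{\tau\to\infty}\ \limsup_{N\to\infty}\ \sup_{k\ge\tau N^{4/d}}\mathbb E|x_k|=0 .$$

*(b) If $\lambda<\lambda_c$, there is $c>0$, depending only on $d$, $\kappa$ and $\lambda$, such that for every fixed $x_0\ne0$,*

$$\liminf_{\tau\to\infty}\ \liminf_{N\to\infty}\ \mathbb E|x_{\lfloor\tau N^{4/d}\rfloor}|\ge c .$$

**Proof:** Suppose first that $\lambda=\infty$. By (14), $x_k-(1-\varepsilon)x_{k-1}$ is a martingale difference bounded by $C\delta$, plus a term bounded by $C\delta^2$. Summing, we obtain

$$\sup_k\mathbb E|x_k-(1-\varepsilon)^kx_0|\le C\big(\delta\varepsilon^{-1/2}+\delta^2\varepsilon^{-1}\big)\to0 .$$

This proves (a) in that case.

Now let $\lambda<\infty$, let $w$ be any solution of (20), and put $x=w_1-w_2$. Since $a_1=a_2$, we have

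$$s=(w_1^\alpha+w_2^\alpha)^{1/\alpha}\le2^{2/d},\qquad v_i=s\,(w_i-n_i).$$

If $x=\tanh z$, then $n_1-n_2=\tanh\alpha z$. Write $n_1-n_2=\gamma(x)x$. The function $\gamma$ is continuous on $[-1,1]$, with $\gamma(0)=\alpha$. It satisfies $\alpha\le\gamma\le1$, because $\tanh$ is increasing and concave on $[0,\infty)$. Equation (20) becomes

$$dx=x\big[(\kappa^2s^2(1-\gamma)-\lambda)\,d\tau+\kappa s(1-\gamma)\,dB\big].$$

Thus $x(\tau)$ is $x(0)$ times a stochastic exponential with bounded coefficients. That exponential has finite moments of all real orders. For real $q$ and $x(0)\neq0$, the drift of $|x|^q$ is

$$q|x|^q\big(\psi(x)-\lambda+q\chi(x)\big),\qquad \psi=\tfrac12\kappa^2s^2(1-\gamma^2),\quad \chi=\tfrac12\kappa^2s^2(1-\gamma)^2 . \tag{25}$$

Both $\psi$ and $\chi$ are continuous, and

$$\psi(x)\le\psi(0)=\tfrac12\kappa^2\,2^{4/d}(1-\alpha^2)=\lambda_c .$$

Let $\lambda>\lambda_c$. For small $q\in(0,1)$, the drift (25) is at most $-c_1|x|^q$ with $c_1>0$. Hence every solution, whatever its initial law, satisfies

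$$\mathbb E|x(\tau)|\le\mathbb E|x(\tau)|^q\le e^{-c_1\tau}.$$

Given any integers $k_N'\ge\tau N^{4/d}$, apply Theorem 3.7 with $k_N=k_N'-\lfloor\tau N^{4/d}\rfloor$. It gives $\limsup_N\mathbb E|x_{k_N'}|\le e^{-c_1\tau}$, which proves (a).

Let $\lambda<\lambda_c$. Choose $r>0$ with $\lambda_c-\lambda-r\chi(0)>0$, and take $q=-r$. In a neighbourhood of zero, (25) is at most $-c_2|x|^{-r}$ with $c_2>0$. Elsewhere it is bounded. It is therefore at most $c_3-c_2|x|^{-r}$ everywhere, for some $c_3>0$. Every solution starting at $x_0$ consequently satisfies

$$\mathbb E|x(\tau)|^{-r}\le|x_0|^{-r}e^{-c_2\tau}+c_3/c_2 .$$

Jensen's inequality gives $\mathbb E|x|\ge(\mathbb E|x|^{-r})^{-1/r}$. Theorem 3.7 now yields (b) with $c=(c_2/c_3)^{1/r}$. $\square$

### 3.4. *Discussion*

*The meaning of $\kappa$.* The likelihood of $\mathcal Y_k$ computed by the filter, divided by the true likelihood, is $\prod_{j\le k}(1+\bar m_j)$. For a single well, Lemmas 3.4 and 3.6 show that the long-run expected loss of log-likelihood per measurement is $(\tfrac12\kappa^2+o(1))N^{-4/d}$. With several wells, unequal shares of the grid produce unequal losses, which the filter treats as evidence.

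*Comparison with particle filters.* Let $\varepsilon=0$. In a bootstrap filter with multinomial resampling, the initial well labels are independent of the genealogy. The surviving well is therefore $K_i$ with probability $w_{0,i}$, and repeated runs reveal the ambiguity. Under the hypotheses of Theorem 3.8, on-line quantization selects the same well with probability tending to one. Its time scale $N^{4/d}$ is longer than the scale $N$ of [3, 4] when $d\le3$, and shorter when $d\ge5$.

*A remedy.* Suppose that one partition of $K$ into $\lfloor N/M\rfloor$ cells is used in every well. The components of $\nu_k$ then remain proportional, and (5) gives $w_k=A^kw_0$ exactly. In this model the failure is thus caused by quantizing the wells differently in order to lower the total distortion. Tracking modes separately was proposed for particle filters in [14].

*Unconstrained quantizers.* Let $r$ be the least distance between wells. Suppose that a Voronoi cell of an unconstrained optimal quantizer meets two wells. Then some $x\in E$ is at distance at least $r/2$ from the grid. Since the distortion is at most $C\delta$, the ball of radius $r/4$ about $x$ has posterior mass at most $C\delta$.

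On the other hand, $\pi_k\ge C^{-1}e^{-C|Y_k|}$, and $\max_{k\le\tau N^{4/d}}|Y_k|=O(\sqrt{\log N})$ in probability. By (15), that ball has mass at least $N^{-o(1)}$ as long as all weights exceed a fixed $\eta>0$. Hence, with probability tending to one, the unconstrained algorithm is admissible up to time $\tau N^{4/d}$ or until some weight falls below $\eta$, whichever comes first.

## 4. Example

We adapt the example of [1]. There the state crosses zero frequently, whereas here we separate the two signs. Let $d=1$ and $K=[-1,1]$, and let $p(u,\cdot)$ be $\mathcal N(0.9u,1)$ conditioned on $K$. Take

$$T_1u=2+u,\qquad T_2u=-(2+u),\qquad G(u)=2+u,$$

so that

$$Y_k=|X_k|+V_k . \tag{26}$$

Proposition 3.5 gives $\kappa>0$, and the time scale is $N^4$.

Suppose first that the sign is constant and is positive with prior probability $0.51$. The exact probability remains $0.51$. By Theorem 3.8, the computed probability at time $\tau N^4$ tends to one, in probability, as $N\to\infty$ and then $\tau\to\infty$.

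Suppose instead that the sign is redrawn with small probability $\varepsilon$ at each step. Then $\lambda_c=64\kappa^2/9$, and the critical grid size of Theorem 3.9 is

$$N_c=(8\kappa/3)^{1/2}\,\varepsilon^{-1/4}.$$

Finally, let $\varepsilon=0$ and $T_2u=-10(2+u)$. The sensor now reads $x$ for $x>0$ and $|x|/10$ for $x<0$. Give the negative well prior probability $0.01$. Since $10^2\times0.01>0.99$, the filter becomes certain, in the same limit, that the state is negative. This conclusion is wrong with probability $0.99$.

## 5. Conclusion

For separated, similar and observationally equivalent wells, on-line quantization keeps the shape of the posterior accurate for all time, in the sense of (15). When $\kappa>0$, it need not keep the well probabilities accurate. They move on the time scale $N^{4/d}$ according to (20). Without switching, the filter selects the well with the largest product of prior probability and squared diameter, provided that well is unique. With two congruent wells and rare switching, (24) gives the asymptotically sharp grid size needed to forget an initial imbalance.

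Our results are asymptotic in $N$, and they assume exact prediction and compact wells. They do not cover the additional quantization of the process noise used in [1], or the boundary case $\lambda=\lambda_c$. Nor do they decide whether an exactly symmetric prior loses its symmetry on a longer time scale.
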